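# Approximation of Functions of Several Variables of Bounded ϕ-Variation by Superpositions of a Sigmoidal Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function on $[0,1]^d$, $d\ge2$, whose ϕ-variation $V$, taken over families of disjoint cubes, is finite. We show that $n$-term superpositions of any bounded sigmoidal function approximate $f$ uniformly with error $C\phi^{-1}(CV\log^\kappa n/n)$, where $\kappa=5$ for $d=2$ and $\kappa=3$ for $d\ge3$. Up to the logarithm, this is the one-dimensional rate of Lewicki and Marino. If the variation is defined by local polynomials of degree less than $k$, such an estimate holds, with an extra term $C\|f\|/n$, when $d\ge2k$. It fails for the Heaviside function when $2\le d<2k$. For $\phi(t)=t^p$ with $p\ge\max(1,d/k)$, the best exponent of approximation common to all sigmoidal functions is $\min\{\frac1p,\frac12+\frac1d(\frac1p-\frac12)\}$.

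**Keywords:** *sigmoidal function, ϕ-variation, ridge function, adaptive approximation, uniform approximation*

**AMS subject classification:** 41A25, 41A30, 41A63

## 0. Introduction

Throughout, $g:\mathbb R\to\mathbb R$ is *sigmoidal*: it is bounded, tends to $0$ at $-\infty$ and tends to $1$ at $+\infty$. The basic example is the Heaviside function $H=1_{[0,\infty)}$. We put $\|g\|=\sup|g|$, $\Omega=[0,1]^d$ and

$$G_n=\Big\{\sum_{i=1}^n c_i\,g(a_i\cdot x+b_i):\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\}.\tag{0.1}$$

Norms and distances of functions on $\Omega$ are uniform ones.

For $d=1$, Gao and Xu [8] proved that $\operatorname{dist}(f,G_n)=O(1/n)$ for continuous $f$ of bounded variation. Lewicki and Marino [9] obtained the bound $C\|g\|\phi^{-1}(V/n)$ for continuous $f$ of ϕ-variation $V$. They use only their property (P), namely that $n$ points cut the interval into pieces on which $f$ oscillates little. The pieces may be arbitrarily short, so no modulus of continuity enters. They hoped that this would shed light on the case of several variables, which is the one that matters for neural networks.

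For $d\ge2$ there is an evident obstacle. Every term in (0.1) is constant on hyperplanes, and Chui, Li and Mhaskar [6] showed that one hidden layer of Heaviside units does not provide localized approximation. The known estimates concern other kinds of classes. Barron [1] found the rate $n^{-1/2}$ in $L_2$ for averages of indicators of half-spaces. Makovoz [11] and Ma, Siegel and Xu [10] reached the exponent $\frac12+\frac1{2d}$ in the uniform norm. Mao, Siegel and Xu [13] give the rate $n^{-s/d}$ on Sobolev classes $W^{s,q}$ for the activations $t_+^j$. In the uniform norm they need $q=\infty$, except at the single smoothness $s=j+\frac{d+1}2$, and they leave the remaining nonlinear cases open. Wang [18] obtains sharp rates for such activations on critical Besov classes, with the error measured in Sobolev norms.

Our main result, Theorem 1.1, extends the theorem of Lewicki and Marino to every dimension, up to a power of the logarithm. Suppose that $m$ points can be chosen so that $f$ oscillates by at most $\varepsilon$ on every cube which avoids them. Then $Cm\log^5m$ terms give the uniform error $C\|g\|\varepsilon$. In particular, one hidden layer is nearly as good as adaptive piecewise constant approximation on cubes, for each continuous function separately (Example 2.1). The theorem also covers local polynomials of degree less than $k$ when $d\ge2k$, with the extra error term $C\|g\|\|f\|/n$.

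Theorem 2.4 gives the consequence for functions of bounded ϕ-variation. Theorems 2.7 and 2.8 determine the exponent for $\phi(t)=t^p$, $p\ge\max(1,d/k)$, and show that the restriction $d\ge2k$ cannot be relaxed in several variables. The exponent changes its form at $p=2$, as happens for $n$-term trigonometric approximation [7].

As in [1, 11], we sample an integral representation. As in [13], we obtain it from the Radon inversion formula and estimate it by Plancherel's theorem. The main new step is to make the sampling error independent of how small and how deeply nested the features of $f$ are.

## 1. Main result

From now on $d\ge2$, and logarithms are to base 2. The constants $C,c>0$ depend only on $d$, $k$ and, where they occur, $p$ and $\delta$. We write $|x|$ for the maximum norm and $B(x,r)$ for its closed balls. Cubes are closed and parallel to the axes. A cube $Q$ has side $\ell(Q)$ and centre $c_Q$, and $tQ$ is the concentric cube of side $t\ell(Q)$. Dyadic cubes are always contained in $\Omega$, and $\mathcal D_j$ is the set of those of side $2^{-j}$.

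Let $\Pi_k$ be the space of polynomials of total degree less than $k$, and put

$$E_k(f,K)=\min_{P\in\Pi_k}\max_K|f-P|.$$

A finite set $Z\subset\Omega$ is called a *set of $(k,\varepsilon)$-knots* for $f$ if

$$E_k(f,K)\le\varepsilon\quad\text{for every cube }K\subset\Omega\setminus Z.\tag{1.1}$$

Since $E_1$ is half the oscillation, for $k=1$ this is the direct analogue of the condition in property (P). For $d\ge2k$ we set $\kappa=3$ if $d>2k$ and $\kappa=5$ if $d=2k$.

**Theorem 1.1.** *Let $d\ge2k$ and let $g$ be sigmoidal. Suppose that $f\in C(\Omega)$ has a set of $(k,\varepsilon)$-knots with at most $m$ elements, $m\ge2$. Then for $n\ge Cm\log^\kappa m$*

$$\operatorname{dist}(f,G_n)\le C\|g\|\Big(\varepsilon+\frac{\|f\|}n\Big).\tag{1.2}$$

*If $k=1$, the term $\|f\|/n$ can be omitted.*

We first approximate sums of bumps of arbitrary widths (Theorem 1.4), and then decompose $f$ into bumps (Lemma 1.5). Two lemmas prepare the first step.

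**Lemma 1.2.** *Let $S=\sum_{i=1}^nc_iH(L_i)$ with affine functions $L_i$. If $\sum_{i:L_i(x)=0}|c_i|\le\eta$ for every $x\in\Omega$, then $\operatorname{dist}(S,G_n)\le2\|g\|\eta$.*

**Proof.** A subfamily of the $L_i$ whose weights $|c_i|$ add up to more than $\eta$ has no common zero in $\Omega$. By compactness, there is $\tau>0$ such that $\sum_{i:|L_i(x)|\le\tau}|c_i|\le\eta$ on $\Omega$. Replace $H(L_i)$ by $g(tL_i)$ and let $t\to\infty$. The terms with $|L_i(x)|\le\tau$ cause an error of at most $(1+\|g\|)\eta\le2\|g\|\eta$. The error from the other terms tends to zero uniformly. ∎

**Lemma 1.3.** *Let $X_1,\dots,X_N$, $N\ge2$, be independent random functions. Suppose that each is a combination of five indicators of closed half-spaces, with coefficients of absolute sum at most $A$, and that any fixed point lies almost surely on none of the bounding hyperplanes. If $f=\sum_i\mathbb EX_i$ is continuous and $\sum_i\operatorname{Var}X_i(x)\le\sigma^2$ on $\Omega$, then*

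$$\operatorname{dist}(f,G_{5N})\le C\|g\|\big(\sigma\sqrt{\log N}+A\log N\big).\tag{1.3}$$

**Proof.** Let $X_i'$ be independent copies of the $X_i$, and put $S=\sum X_i$ and $S'=\sum X_i'$. With suprema taken over the rational points of $\Omega$, Jensen's inequality gives $\mathbb E\sup|S-f|\le\mathbb E\sup|S-S'|$.

The function $S-S'$ is constant on each open cell into which the $10N$ hyperplanes cut $\Omega$. Every cell has a vertex. This vertex is the unique common point of $d$ hyperplanes chosen from these $10N$ and the $2d$ which bound $\Omega$.

Fix the labels of $d$ such hyperplanes. They involve a set $I$ of at most $d$ indices, and we condition on $X_i,X_i'$ for $i\in I$. Suppose that the chosen hyperplanes meet in a single point $v\in\Omega$. Almost surely no hyperplane with index outside $I$ contains $v$. Hence on every cell adjacent to $v$

$$|S-S'|\le2dA+\Big|\sum_{i\notin I}(X_i-X_i')(v)\Big|.$$

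By Bernstein's inequality, the last term exceeds $t$ with probability at most $2\exp(-ct^2/(\sigma^2+At))$. There are at most $(10N+2d)^d$ choices of labels. Therefore

$$\mathbb E\sup|S-f|\le\Delta:=C\big(\sigma\sqrt{\log N}+A\log N\big).$$

A hyperplane with a new index almost surely does not contain a given nonempty affine subspace. By induction, almost surely no point lies on hyperplanes with $d+1$ different indices. Choose a realization with this property and with $\sup|S-f|\le\Delta$. Since $f$ is continuous, $|S-f|\le\Delta$ off the hyperplanes, and so $\|S-f\|\le\Delta+dA$. Now apply Lemma 1.2 with $\eta=dA$. ∎

A *bump of size $a$ on a cube $Q$* is a function $b\in C^\infty(\mathbb R^d)$ supported in $2Q$ such that $|D^\nu b|\le a\,\ell(Q)^{-|\nu|}$ for all derivatives of order $|\nu|\le d+1$.

**Theorem 1.4.** *Let $\mathcal S$ be a set of at most $n$ dyadic cubes, $n\ge2$, and let $b_Q$ be a bump of size $a_Q$ on $Q$ for each $Q\in\mathcal S$. Then*

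$$\operatorname{dist}\Big(\sum_{Q\in\mathcal S}b_Q,\ G_{Cn}\Big)\le C\|g\|\,\frac{\log^{3/2}n}{\sqrt n}\Big(\sum_{Q\in\mathcal S}a_Q^2\Big)^{1/2}.\tag{1.4}$$

**Proof.** We may assume that $n>2\sqrt d$ and that $\beta:=(n^{-1}\sum a_Q^2)^{1/2}$ is positive. We treat odd $d$, using derivatives of order at most $d$ only. If $d$ is even, we multiply $b_Q$ by $\zeta(x_{d+1}/\ell(Q))$, where $\zeta\in C_c^\infty(-\frac12,\frac12)$ and $\zeta(0)=1$. We then apply the odd case to the cubes $Q\times[0,\ell(Q)]$ and restrict to $x_{d+1}=0$.

*Step 1: representation.* Let $dw$ be the normalized measure on the Euclidean unit sphere, and let $Rb(w,t)$ be the integral of $b$ over the hyperplane $w\cdot x=t$. For odd $d$ and $b\in C_c^\infty(\mathbb R^d)$, the Radon inversion formula [15] reads

$$b(x)=\int h_w(w\cdot x)\,dw,\qquad h_w(t)=c_d\,\partial_t^{d-1}Rb(w,t),\tag{1.5}$$

with a real constant $c_d$. The Fourier transform of $h_w$ is a constant multiple of $\tau^{d-1}\hat b(\tau w)$. Plancherel's theorem in polar coordinates therefore gives

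$$\iint\big(h_w(t)^2+h_w'(t)^2\big)\,dt\,dw\le C\|b\|^2_{W^{(d+1)/2,2}}.\tag{1.6}$$

Divide $\mathcal S$ into groups. Two cubes belong to the same group if they have the same side $r$ and their centres lie in the same half-open cell of the grid of mesh $nr$.

Fix a group $\Gamma$. Until the end of Step 3 we take $r$ as the unit of length. Apply (1.5) to $b=\sum_{Q\in\Gamma}b_Q$. The supports of these bumps have bounded overlap, so the right side of (1.6) is at most $C\sum_{Q\in\Gamma}a_Q^2$.

For $\theta=(w,s,u)$ with $s\in\mathbb R$ and $0\le u\le1$, put

$$\psi_\theta(x)=h_w(s)1_{[s,s+1)}(w\cdot x)+h_w'(s+u)1_{[s+u,s+1)}(w\cdot x),$$
$$M(\theta)=|h_w(s)|+|h_w'(s+u)|.$$

Integration of $\psi_\theta(x)$ in $u$ gives $h_w(w\cdot x)1_{[s,s+1)}(w\cdot x)$. Thus $b=\int\psi_\theta\,d\theta$, where $d\theta=dw\,ds\,du$. Moreover, $M$ vanishes outside the set

$$\Theta=\{\theta:\ |s-w\cdot c_Q|\le\sqrt d+1\text{ for some }Q\in\Gamma\},$$

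whose measure is at most $C\,\#\Gamma$.

*Step 2: sampling.* Put $\lambda=1+M^2/\beta^2$, $\Lambda=\int_\Theta\lambda\,d\theta$ and $n_\Gamma=\lceil\Lambda\rceil$. Then

$$n_\Gamma\le C\Big(\#\Gamma+\beta^{-2}\sum_{Q\in\Gamma}a_Q^2\Big),\qquad\text{so that}\qquad\sum_\Gamma n_\Gamma\le Cn.$$

Choose $\theta\in\Theta$ at random with density $\lambda/\Lambda$, and set $X=\Lambda\psi_\theta/(n_\Gamma\lambda(\theta))$. Then $n_\Gamma\mathbb EX=b$. The function $X$ is a combination of three indicators of closed half-spaces, with coefficients of absolute sum at most $2M/\lambda\le\beta$.

Since $M^2/\lambda\le\beta^2$, the quantity $n_\Gamma\mathbb EX(x)^2$ is at most $\beta^2$ times the measure of $\{\theta\in\Theta:s\le w\cdot x<s+1\}$. The directions $w$ with $|w\cdot v|\le1$ have measure at most $C/|v|$. Hence

$$n_\Gamma\mathbb EX(x)^2\le\beta^2\min\Big\{1,\ C\sum_{Q\in\Gamma}|x-c_Q|^{-1}\Big\}.\tag{1.7}$$

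Similarly, $\psi_\theta(x)=\psi_\theta(x')$ unless one of $s$, $s+u$, $s+1$ lies between $w\cdot x$ and $w\cdot x'$. Thus

$$n_\Gamma\mathbb E\big(X(x)-X(x')\big)^2\le C\beta^2|x-x'|.\tag{1.8}$$

*Step 3: removing the error at one point.* A point may be close to groups of $n$ different scales, so (1.7) is not sufficient. We make the error of each group vanish where the cubes of $\mathcal S$ accumulate most. This choice is modelled on the heavy paths of Sleator and Tarjan [16].

Let $\mu$ be the counting measure on the centres of all cubes in $\mathcal S$. Let $y_\Gamma$ be the centre of one cube in $\Gamma$. Choose $x_\Gamma\in B(y_\Gamma,3n)$ so that $\mu(B(x_\Gamma,1/n))$ is maximal. With a uniform random direction $w'$ independent of $\theta$, put

$$Y(x)=1_{[-1,1)}\big(w'\cdot(x-x_\Gamma)\big),\qquad\tilde X=X-\big(X(x_\Gamma)-\mathbb EX(x_\Gamma)\big)Y.$$

Then $\mathbb E\tilde X=\mathbb EX$, and $\tilde X$ has the form required in Lemma 1.3 with $A=3\beta$. The function $v_\Gamma(x)=n_\Gamma\operatorname{Var}\tilde X(x)$ satisfies

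$$v_\Gamma(x)\le2n_\Gamma\mathbb EX(x)^2+2n_\Gamma\mathbb EX(x_\Gamma)^2\,\mathbb P(Y(x)=1)\le4\beta^2.\tag{1.9}$$

We claim that

$$v_\Gamma(x)\le C\beta^2\,\frac{\#\Gamma}n\qquad\text{if }|x-x_\Gamma|\le\frac2n\ \text{ or }\ |x-y_\Gamma|>3n.\tag{1.10}$$

In the first case $Y(x)=1$, and (1.8) applies. In the second case, recall that all centres of $\Gamma$ lie in $B(y_\Gamma,n)$. So (1.7) bounds the first term of (1.9) as required. It also bounds the second term if $|x_\Gamma-y_\Gamma|\ge2n$. Otherwise $|x-x_\Gamma|>n$, and then $\mathbb P(Y(x)=1)\le C/n$. This proves (1.10).

*Step 4: summing over the groups.* Return to the original unit of length and fix $x\in\Omega$. The groups to which (1.10) applies contribute at most $C\beta^2$ to $\sum_\Gamma v_\Gamma(x)$. Any other group, of side $r$, satisfies

$$|x-y_\Gamma|\le3nr,\qquad|x-x_\Gamma|>2r/n.$$

There are at most $C$ such groups for each $r$. The balls $B(x,r/n)$ and $B(x_\Gamma,r/n)$ are disjoint and lie in $B(x,7nr)$. Both $x$ and $y_\Gamma$ were candidates for $x_\Gamma$. Hence

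$$\mu(B(x,7nr))\ge\max\{1,\ 2\mu(B(x,r/n))\}.\tag{1.11}$$

Split the dyadic numbers $r$ into $C\log n$ classes, so that the ratio of consecutive members of a class is at least $7n^2$. Within one class, the left side of (1.11) at least doubles from one $r$ satisfying (1.11) to the next. It lies between $1$ and $n$. Therefore (1.11) holds for at most $C\log^2n$ values of $r$, and (1.9) gives

$$\sum_\Gamma v_\Gamma(x)\le C\beta^2\log^2n.$$

Take $n_\Gamma$ copies of $\tilde X$ for each $\Gamma$, all independent. Lemma 1.3 now yields (1.4). ∎

For the decomposition we use the Remez inequality [5] in the following form. If $P\in\Pi_k$ and $|P|\le t$ on a subset of a cube $K$ of relative volume at least $\vartheta>0$, then $|D^\nu P|\le C_\vartheta\,t\,\ell(K)^{-|\nu|}$ on $K$.

For each dyadic cube $Q$, fix a cube $Q^*\subset\Omega$ of side $\min\{1,5\ell(Q)\}$ which contains $5Q\cap\Omega$. Let $e(Q)$ be the infimum of those $t$ for which some $P\in\Pi_k$ satisfies $|f-P|\le t$ on $Q^*$ outside a set of volume $4^{-d}\ell(Q)^d$. This is a local oscillation of the kind used by Strömberg [17]. It does not depend on a choice of knots.

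**Lemma 1.5.** *Let $k\ge1$, $\varepsilon>0$ and $m\ge2$. Suppose that $f\in C(\Omega)$ has a set $Z$ of $(k,\varepsilon)$-knots with at most $m$ elements.*

(a) *We have $e(Q)\le C\varepsilon$ for all but at most $Cm$ dyadic cubes $Q$.*

(b) *There are a polynomial $P\in\Pi_k$ with $\|P\|\le C(\|f\|+\varepsilon)$, a set $\mathcal S$ of at most $Cm$ dyadic cubes, and bumps $b_Q$ of size $a_Q$ on them, such that*

$$\Big\|f-P-\sum_{Q\in\mathcal S}b_Q\Big\|\le C\varepsilon,\qquad a_Q=C\Big(\varepsilon+e(Q)+\sum_{Q'}e(Q')\Big).\tag{1.12}$$

*Here $Q'$ runs over the dyadic cubes of side $\ell(Q)/2$ with $2Q'\cap2Q\ne\emptyset$.*

(c) *If $d\ge2k$, then $\sum_{Q\in\mathcal S}a_Q^2\le Cm\varepsilon^2\log^{\kappa-3}m$.*

**Proof.** We may assume that $Z\ne\emptyset$.

*Step 1: quiet scales.* Choose increasing sets $Z_j\subset Z$, $j\in\mathbb Z$, where $Z_j$ is maximal among the subsets of $Z$ with mutual distances greater than $2^{-j}$. For $j\le0$ this is a single point. Every knot lies within $2^{-j}$ of $Z_j$.

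Call a pair $(z,j)$ with $j\ge0$ and $z\in Z_j$ *quiet* if no knot $y$ satisfies $2^{-j-6}\le|y-z|\le2^{-j+6}$. We claim that at most $Cm$ pairs are not quiet.

Suppose that such a knot $y$ exists and that $z\in Z_{j-8}$. Take $y'\in Z_{j+7}$ within $2^{-j-7}$ of $y$. Then $0<|y'-z|<2^{-j+7}$. So $y'\notin Z_{j-8}$, and $y'$ determines $z$. Counting also the points $z\in Z_j\setminus Z_{j-8}$, we find at most $2\,\#(Z_{j+7}\setminus Z_{j-8})$ pairs of level $j$ which are not quiet. Summation over $j$ proves the claim.

*Step 2: one polynomial for consecutive quiet scales.* Fix $z$ and a maximal run $j_1\le j\le j_2$ of levels at which $(z,j)$ is quiet. We allow $j_2=\infty$. Choose $\sigma\in\{-1,1\}^d$ with $z+\sigma/2\in\Omega$, and consider the cube

$$K=\{z+(\sigma_it_i)_{i=1}^d:\ 2^{-j_2-6}\le t_i\le2^{-j_1-1}\}.$$

It contains no knot, apart from its vertex $z$ when $j_2=\infty$. By (1.1) and continuity, some $P_*\in\Pi_k$ satisfies $|f-P_*|\le\varepsilon$ on $K$. We call $P_*$ the polynomial of the run. We claim that, for $j$ in the run and $\ell=2^{-j}$,

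$$|f-P_*|\le C\varepsilon\quad\text{on }U=\{x\in\Omega:\ \ell/8\le|x-z|\le25\ell\}.\tag{1.13}$$

Let $x\in U$ and $v=z+\sigma\ell/4$. Note that $B(v,\ell/32)\subset K$. Keep fixed a coordinate of $x$ with $|x_i-z_i|\ge\ell/8$ and move the other coordinates to those of $v$. Then move $x_i$ to $v_i$. Since $d\ge2$, this path from $x$ to $v$ stays in $U$.

For each point $y$ of the path, $B(y,\ell/32)\cap\Omega$ lies in a subcube of $\Omega$ of side $\ell/16$. This subcube contains no knot, so $f$ is within $\varepsilon$ of a polynomial on it. Take at most $C$ points along the path, with consecutive distances at most $\ell/64$. By the Remez inequality, consecutive polynomials differ by at most $C\varepsilon$ on $B(z,26\ell)$, and the last differs from $P_*$ by at most $C\varepsilon$ there. This proves (1.13).

*Step 3: local polynomials.* For $Q\in\mathcal D_j$ and $\ell=2^{-j}$, choose $P_Q\in\Pi_k$ by the first of the following rules which applies.

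1. If $|c_Q-z|\le19\ell$ for a quiet pair $(z,j)$, take the polynomial of its run. There is at most one such $z$.
2. If $Q^*$ contains no knot, take a best uniform approximation to $f$ on $Q^*$.
3. Take a polynomial admissible in the definition of $e(Q)$ with $t=e(Q)+\varepsilon$.

By (1.1) and (1.13),

$$|f-P_Q|\le e(Q)+C\varepsilon\quad\text{on }Q^*\text{ outside a set of volume }4^{-d}\ell^d,\tag{1.14}$$
$$|f-P_Q|\le C\varepsilon\quad\text{on }Q^*,\text{ if }\operatorname{dist}(Q^*,Z)\ge\ell.\tag{1.15}$$

Under the first two rules we also have $e(Q)\le C\varepsilon$.

Call $Q$ *active* if $\operatorname{dist}(c_Q,Z)\le7\ell$. The centre of an active cube lies within $8\ell$ of some $z\in Z_j$. If the third rule is used, then $Q$ is active and the pair $(z,j)$ is not quiet. Step 1 now gives (a).

*Step 4: the decomposition.* Take nonnegative smooth functions $\chi_Q$ supported in $2Q$, with $|D^\nu\chi_Q|\le C_\nu\ell(Q)^{-|\nu|}$ and $\sum_{Q\in\mathcal D_j}\chi_Q=1$ on $\Omega$. Put

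$$f_j=\sum_{Q\in\mathcal D_j}\chi_QP_Q,\qquad b_Q=\chi_Q\sum_{Q'\in\mathcal D_{j+1}}\chi_{Q'}(P_{Q'}-P_Q)\quad(Q\in\mathcal D_j).$$

On $\Omega$ we have $f_0=P_\Omega$ and $\sum_{Q\in\mathcal D_j}b_Q=f_{j+1}-f_j$.

If $2Q'$ meets $2Q$, then $Q'\subset Q^*$, and the inequalities (1.14) for $Q$ and $Q'$ hold simultaneously on at least half of $Q'$. By the Remez inequality, $b_Q$ is a bump of the size stated in (1.12). In the same way, since $e(\Omega)\le\|f\|$, the polynomial $P=P_\Omega$ has the stated bound.

Let $\mathcal S$ consist of the active cubes with $b_Q\ne0$. Let $Q\in\mathcal D_j$ be active, with $|c_Q-z|\le8\ell(Q)$ and $z\in Z_j$. If both $(z,j)$ and $(z,j+1)$ are quiet, then the first rule assigns the same polynomial to $Q$ and to all relevant $Q'$. In that case $b_Q=0$. Hence $\#\mathcal S\le Cm$, and $F=P+\sum_{Q\in\mathcal S}b_Q$ is smooth.

Let $x\in\Omega\setminus Z$, and let $J$ be the least integer with $6\cdot2^{-J}<\operatorname{dist}(x,Z)$. A cube $Q\in\mathcal D_j$ with $x\in2Q$ is active if $j<J$ and is not active if $j>J$. Therefore, in a neighbourhood of $x$ in $\Omega$,

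$$F=\sum_{Q\in\mathcal D_J\text{ not active}}\chi_QP_Q+\Big(\sum_{Q\in\mathcal D_J\text{ active}}\chi_Q\Big)f_{J+1}.$$

This is a convex combination, with smooth weights, of polynomials $P_Q$ with $Q\in\mathcal D_J\cup\mathcal D_{J+1}$ and $x\in2Q$. By (1.15), each of them is within $C\varepsilon$ of $f$ on $B(x,2^{-J-1})\cap\Omega$. So $|F(x)-f(x)|\le C\varepsilon$, and (b) follows by continuity.

Subtracting one of these polynomials from $F$ and differentiating, we also obtain

$$|\nabla^kF(x)|\le C\varepsilon\operatorname{dist}(x,Z)^{-k}.\tag{1.16}$$

*Step 5: the square sum.* Let $d\ge2k$, $Q\in\mathcal D_j$ and $\ell=2^{-j}$. The Poincaré inequality gives a polynomial in $\Pi_k$ whose $L_1(Q^*)$-distance from $F$ is at most $C\ell^k\int_{Q^*}|\nabla^kF|$. By Chebyshev's inequality, (b) and (1.16),

$$e(Q)\le C\varepsilon\Big(1+\ell^{k-d}\int_{Q^*}\operatorname{dist}(x,Z)^{-k}\,dx\Big).$$

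For $i\ge1$, let $N_i(Q)$ be the number of points of $Z_{j+i}\setminus Z_{j+i-1}$ in $B(c_Q,7\ell)$. For an integer $s\ge0$, a point of $Q^*$ within $2^{-s}\ell$ of $Z$ is within $2^{1-s}\ell$ of $Z_{j+s}\cap B(c_Q,7\ell)$. Such points therefore fill a volume of at most $C2^{-sd}\ell^d(1+\sum_{i\le s}N_i(Q))$. Since $k<d$, summation over $s$ gives

$$e(Q)\le C\varepsilon\Big(1+\sum_{i\ge1}2^{-i(d-k)}N_i(Q)\Big).$$

The separation of $Z_{j+i}$ implies $N_i(Q)\le C\min\{2^{id},m\}$. For fixed $i$, each knot is counted by at most $C$ dyadic cubes, so $\sum_QN_i(Q)\le Cm$. By Minkowski's inequality,

$$\Big(\sum_{Q\in\mathcal S}a_Q^2\Big)^{1/2}\le C\varepsilon\sqrt m\,\Big(1+\sum_{i\ge1}2^{-i(d-k)}\min\{2^{id},m\}^{1/2}\Big).$$

The last sum is at most $C$ if $d>2k$, and at most $C\log m$ if $d=2k$. This proves (c). ∎

**Proof of Theorem 1.1.** We may assume that $\varepsilon>0$. Decompose $f$ by Lemma 1.5, and apply Theorem 1.4 with $n$ replaced by $\lceil Cm\log^\kappa m\rceil$. By part (c) of the lemma, the sum of the bumps is approximated with error $C\|g\|\varepsilon$. This uses at most $n/2$ terms if the constant in the hypothesis is large enough.

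The space $\Pi_k$ has a basis consisting of powers of linear forms. Each of these is a Lipschitz function of one variable $w\cdot x$, so the one-dimensional theorem [9: Theorem 1.1] gives

$$\operatorname{dist}(P,G_N)\le C\|g\|\,\|P\|/N\qquad(P\in\Pi_k,\ N\ge1).\tag{1.17}$$

Taking $N=\lfloor n/2\rfloor$ proves (1.2). If $k=1$, then $P$ is a constant and belongs to $G_1$. ∎

**Remark 1.6.** If $\rho(t)=\max\{t,0\}$ or $\rho(t)=\ln(1+e^t)$, then $\rho(t+1)-\rho(t)$ is sigmoidal. All our upper bounds therefore hold for these activations too, with twice as many terms.

## 2. Further results

We begin by comparing $G_n$ with adaptive partitions, such as those of Birman and Solomyak [3].

**Example 2.1.** Suppose that $\Omega$ is the union of $m$ cubes, of arbitrary sizes, on each of which $f\in C(\Omega)$ oscillates by at most $\varepsilon$. Let $Z$ be the set of their vertices, and let $K\subset\Omega\setminus Z$ be a cube. Any of the $m$ cubes which meets $K$ is larger than $K$, and so contains a vertex of $K$. Hence the interval $f(K)$ is covered by $2^d$ intervals of length $2\varepsilon$. Thus $Z$ is a set of $(1,2^d\varepsilon)$-knots, and

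$$\operatorname{dist}(f,G_n)\le C\|g\|\varepsilon\qquad\text{for }n\ge Cm\log^\kappa(2m).$$

**Definition 2.2.** Let $\phi$ be an increasing homeomorphism of $[0,\infty)$. For $f\in C(\Omega)$ put

$$V_{\phi,k}(f)=\sup\sum_i\phi\big(E_k(f,K_i)\big),\tag{2.1}$$

where the supremum is taken over finite families of disjoint cubes $K_i\subset\Omega$. If $\phi(t)=t^p$, we write $V_{p,k}(f)$.

For $k=1$, the same definition on an interval gives the ϕ-variation of $f/2$ in the sense of [9]. For powers $\phi$, these variations have been studied by Brudnyi [4]. See also Malý [12] for $k=1$ and $p=d$.

**Lemma 2.3.** *If $V=V_{\phi,k}(f)<\infty$, then for every $m\in\mathbb N$ the function $f$ has a set of $(k,\phi^{-1}(V/m))$-knots with at most $3^dm$ elements.*

**Proof.** We may assume that $V>0$. Call a cube $K\subset\Omega$ bad if $E_k(f,K)>\phi^{-1}(V/m)$. By uniform continuity, the sides of bad cubes are bounded away from zero.

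We use the usual greedy selection. Among the bad cubes containing no knot chosen so far, select one whose side is less than twice the infimum of their sides. Add as knots the $3^d$ centres of its faces of all dimensions. Any cube which meets the selected cube and has at least half its side contains one of these points. Consequently the selected cubes are disjoint. By (2.1), fewer than $m$ cubes are selected, and then every bad cube contains a knot. ∎

**Theorem 2.4.** *Let $d\ge2k$, let $g$ be sigmoidal, and let $f\in C(\Omega)$ satisfy $V_{\phi,k}(f)<\infty$. Then for $n\ge2$*

$$\operatorname{dist}(f,G_n)\le C\|g\|\Big[\phi^{-1}\Big(\frac{C\,V_{\phi,k}(f)\log^\kappa n}n\Big)+\frac{\|f\|}n\Big].\tag{2.2}$$

*The constants do not depend on $\phi$. If $k=1$, the term $\|f\|/n$ can be omitted.*

**Proof.** Put $m=\lfloor cn/\log^\kappa n\rfloor$ with $c$ small. If $m\ge1$, combine Lemma 2.3 with Theorem 1.1. If $m=0$, then $n$ is bounded. In that case we approximate $f$ by zero if $k\ge2$, and by its best constant if $k=1$. ∎

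**Example 2.5.** Let $p\ge d/k$. Let the functions $\omega_i\in C^k(\mathbb R^d)$ be supported in the Euclidean unit ball, with derivatives of order at most $k$ bounded by $1$. If the Euclidean balls with centres $z_i$ and radii $r_i$ are disjoint and $\sum|\lambda_i|^p<\infty$, then

$$f(x)=\sum_i\lambda_i\,\omega_i\Big(\frac{x-z_i}{r_i}\Big)\quad\text{satisfies}\quad V_{p,k}(f)\le C\sum_i|\lambda_i|^p.\tag{2.3}$$

Indeed, a cube $K$ of side $\ell$ meets at most $C$ of the balls with $r_i\ge\ell$. Approximate the corresponding terms by Taylor polynomials, and all other terms by zero. This gives $E_k(f,K)^p\le C\sum|\lambda_i|^p\min\{1,\ell/r_i\}^d$, where the sum is over the balls which meet $K$. For fixed $i$, comparison of volumes shows that the factors $\min\{1,\ell/r_i\}^d$ of disjoint cubes meeting the $i$-th ball add up to at most $C$. This proves (2.3).

The radii are unrestricted, so these classes have no common modulus of continuity. For $p\ge1$, the functional $V_{p,k}^{1/p}$ is a seminorm. Each generation of a smooth compactly supported wavelet expansion splits into boundedly many sums of the form (2.3). Hence $V_{p,k}$ is finite on the critical Besov space $B^{d/p}_{p,1}$. Also, the Sobolev inequality $E_d(f,K)\le C\int_K|\nabla^df|$ shows that $V_{1,d}$ is finite on $W^{d,1}$.

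For powers $\phi$ we can drop the restriction on $k$. We need the estimate of [10, 11] in a form valid for every sigmoidal function.

**Lemma 2.6.** *For any finite family of bumps $b_Q$ of sizes $a_Q$ and any $n\in\mathbb N$,*

$$\operatorname{dist}\Big(\sum b_Q,\ G_{4dn}\Big)\le C\|g\|\,n^{-\frac12-\frac1{2d}}\sum a_Q.\tag{2.4}$$

**Proof.** Apply (1.5) to each bump, in dimension $d+1$ if $d$ is even, and write $h_w(s)=\int h_w'(t)H(s-t)\,dt$. For a bump of size $a$ we have $\int|h_w'|\le Ca$. Hence

$$\sum b_Q(x)=\int H(v\cdot x-t)\,d\nu(v,t),$$

where $\nu$ is a signed measure on $\{|v|=1\}\times\mathbb R$ of total variation at most $C\sum a_Q$. For each $x$, the set $\{v\cdot x=t\}$ is $|\nu|$-null.

Split $\nu$ by sign and by the faces $v_i=\pm1$. This gives $4d$ positive measures, each on a copy of $\mathbb R^d$ in which $\{v\cdot x\ge t\}$ and $\{v\cdot x>t\}$ are half-spaces.

We use Matoušek's discrepancy theorem [14] in its standard form for measures. For every probability measure on $\mathbb R^d$, there is a probability measure with at most $n$ atoms which differs from it by at most $Cn^{-1/2-1/(2d)}$ on all open and closed half-spaces.

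Apply this to the $4d$ measures after normalization. We obtain a combination of at most $4dn$ Heaviside terms with uniform error at most $\eta=Cn^{-1/2-1/(2d)}\sum a_Q$. Comparing open and closed half-spaces, we see that the terms whose hyperplanes pass through any given $x$ have total weight at most $2\eta$. Lemma 1.2 completes the proof. ∎

For $p\ge1$ put

$$\mathcal B_{p,k}=\{f\in C(\Omega):\ \|f\|\le1,\ V_{p,k}(f)\le1\},\qquad\gamma=\begin{cases}\frac1p&\text{if }p\ge2,\\[2pt]\frac12+\frac1d\big(\frac1p-\frac12\big)&\text{if }1\le p\le2.\end{cases}$$

**Theorem 2.7.** *Let $k\ge1$, $p\ge1$, and let $g$ be sigmoidal. Then for $f\in\mathcal B_{p,k}$ and $n\ge2$*

$$\operatorname{dist}(f,G_n)\le C\|g\|\,n^{-\gamma}\log^2n.\tag{2.5}$$

**Proof.** It suffices to reach this error with $Cn$ terms. By Lemma 2.3 and Lemma 1.5(a), for every $m$ all but $Cm$ dyadic cubes satisfy $e(Q)\le Cm^{-1/p}$. Also $e(Q)\le1$ for every $Q$.

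Apply Lemma 1.5(b) with $\varepsilon=n^{-1/p}$ and at most $3^dn$ knots. We obtain at most $Cn$ bumps. By (1.12) and the preceding observation, their sizes in decreasing order satisfy $a_i\le Ci^{-1/p}$. The remainder $C\varepsilon$ and the error (1.17) for the polynomial part are both at most $C\|g\|n^{-\gamma}$.

If $p\ge2$, then $\sum a_i^2\le Cn^{1-2/p}\log n$, and Theorem 1.4 gives (2.5).

If $p<2$, put $M=\lceil n^{1/d}\rceil$. Then

$$\sum_{i\le M}a_i\le CM^{1-1/p}\log n,\qquad\Big(\sum_{i>M}a_i^2\Big)^{1/2}\le CM^{1/2-1/p}.$$

Use Lemma 2.6 for the first $M$ bumps and Theorem 1.4 for the others. Both errors are at most $C\|g\|n^{-\gamma}\log^2n$. ∎

We turn to lower bounds. Part (a) below applies, among others, to piecewise polynomial functions with finitely many pieces and, by Wilkie's theorem [19], to the logistic function. The proof of part (b) localizes in the space of hyperplanes, as do the lower bounds in [18].

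**Theorem 2.8.** (a) *Let $g$ be definable in an o-minimal expansion of the real field, and let $\phi(t)/t^{d/k}$ be nondecreasing. Then for every $n$ there is $f\in C(\Omega)$ with $V_{\phi,k}(f)\le1$, $\|f\|\le\phi^{-1}(1)$ and*

$$\operatorname{dist}(f,G_n)\ge c\,\phi^{-1}(1/n).$$

(b) *Let $g=H$ and $p\ge\max(1,d/k)$. Then for every $\delta>0$ and all $n$*

$$\sup_{f\in\mathcal B_{p,k}}\operatorname{dist}(f,G_n)\ge c\,n^{-\gamma-\delta}.\tag{2.6}$$

**Proof.** Fix a smooth radial function $\omega$ supported in the Euclidean unit ball, with $0\le\omega\le1=\omega(0)$.

(a) The elements of $G_n$ form a definable family with $W=(d+2)n$ parameters. By Basu's theorem [2], $N$ sets from a fixed definable family of subsets of $\mathbb R^W$ realize $O(N^W)$ membership patterns. Hence the sets $\{S>\frac12\}$, $S\in G_n$, cut out only $O(N^W)$ subsets of a given set of $N$ points in $\Omega$. For large $N$, some subset with $W+1$ elements is not cut out.

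Let $f_0$ be a sum of narrow copies of $\omega$ with disjoint supports, centred at the points of this subset and vanishing at the other given points. Then $\operatorname{dist}(f_0,G_n)\ge\frac12$. Since $E_k(f_0,K)\le1$, the assumption on $\phi$ and (2.3) give

$$V_{\phi,k}(\lambda f_0)\le\phi(\lambda)V_{d/k,k}(f_0)\le Cn\,\phi(\lambda).$$

It remains to take $\lambda=c\,\phi^{-1}(1/n)$ with $c$ small.

(b) For $p\ge2$ this follows from (a). Let $p<2$. We may assume that $\delta<1$ and that $n$ is large.

Let $M$ be a large integer and $r=1/(100M)$. Put $z_i=z_0+10ir\,\mathbf e$, where $z_0$ is the centre of $\Omega$ and $\mathbf e$ is the first coordinate vector. Set

$$f_0(x)=\sum_{i=1}^M\omega\Big(\frac{x-z_i}r\Big),\qquad\Delta=r^{1-\delta}.$$

We shall show that

$$\operatorname{dist}(f_0,G_n)\ge c\,r^{(d-1)/2}\qquad\text{if }n\le c\Delta^{-d}.\tag{2.7}$$

Fix an integer $q>2d/\delta$ and a nonzero $\Psi\in C_c^\infty(-1,1)$. For $v\in L_2(\mathbb R^d)$ supported in $\Omega$, define

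$$Tv(w,t)=\frac1r\int v(x)\,\Psi^{(q)}\Big(\frac{w\cdot x-t}r\Big)dx.$$

The squared modulus of the Fourier transform of $\Psi^{(q)}$ at $s$ is at most $C|s|^{d-1}$. So Plancherel's theorem in polar coordinates gives

$$\iint|Tv|^2\,dt\,dw\le Cr^{d-1}\|v\|_{L_2}^2.\tag{2.8}$$

We have $Tf_0(w,t)=r^{d-1}\sum_i\tau((w\cdot z_i-t)/r)$, where $\tau(s)=\int\omega(y)\Psi^{(q)}(y_1+s)\,dy$. The function $\tau$ is supported in $[-2,2]$. It is not identically zero, being a convolution of two nonzero functions with compact support. If $|w\cdot\mathbf e|\ge\frac12$, the terms of the sum have disjoint supports. Hence $|Tf_0|\ge c_0r^{d-1}$ on a set $\mathcal A$ of pairs $(w,t)$ of measure at least $c_0$.

Let $S\in G_n$ satisfy $\|f_0-S\|\le1$. Almost everywhere in $\Omega$ we can write

$$S=\alpha_0+\sum_i\alpha_iH(w_i\cdot x-t_i),$$

with Euclidean unit vectors $w_i$ and at most $n$ distinct hyperplanes, all meeting the interior of $\Omega$. For $i\ge1$ the number $\alpha_i$ is a jump of $S$, so $|\alpha_i|\le4$. Consequently $|\alpha_0|\le4n+2$.

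Take a smooth function $\zeta$ supported in the interior of $\Omega$ and equal to $1$ on $[\frac14,\frac34]^d$. Put $v_i=\zeta(x)H(w_i\cdot x-t_i)$. There are two cases in which $Tv_i(w,t)$ is small.

- Suppose that the sine of the angle between $w$ and $w_i$ is at least $\Delta$. Then there is a vector $u$ with $u\cdot w_i=0$, $u\cdot w=1$ and $|u|\le1/\Delta$. Integrating by parts $q$ times along $u$ gives $|Tv_i(w,t)|\le C(r/\Delta)^q$.
- Suppose that the slab $|w\cdot x-t|\le r$ does not meet the $i$-th hyperplane in $\Omega$. Then integration by parts along $w$ gives the same bound.

The remaining pairs $(w,t)$ lie within $C\Delta$ of $\pm(w_i,t_i)$, so they have measure at most $C\Delta^d$. Also $|T\zeta|\le Cr^q$ everywhere.

If $n\le c\Delta^{-d}$, it follows that on at least half of $\mathcal A$

$$|T(\zeta S)|\le Cnr^{\delta q}\le Cr^d\le\tfrac12c_0r^{d-1}.$$

Applying (2.8) to $v=\zeta(f_0-S)$, we get $r^{2(d-1)}\le Cr^{d-1}\|f_0-S\|^2$. This proves (2.7).

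By (2.3), $cM^{-1/p}f_0\in\mathcal B_{p,k}$. Take the least $M$ for which (2.7) applies. The distance of this function from $G_n$ is at least

$$c\,r^{\frac1p+\frac{d-1}2}=c\,r^{d\gamma}\ge c\,n^{-\gamma/(1-\delta)}.$$

Since $\delta$ is arbitrary, (2.6) follows. ∎

**Remark 2.9.** Let $2\le d<2k$ and choose $p$ with $\max(1,d/k)\le p<2$. Then $\gamma<1/p\le1$. By (2.6), the conclusions of Theorems 1.1 and 2.4 are false for $g=H$, whatever power of the logarithm is allowed. Thus, in several variables, the theorem of Lewicki and Marino holds for all sigmoidal functions in the form (1.2) exactly when $d\ge2k$. For $k=1$, the case they considered, this includes every $d\ge2$. We do not know whether the logarithmic factors are necessary.
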